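\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Sharp Limits on Adaptive Output Synchronization under Sensor Noise and Matched Disturbances with Unknown Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive sliding mode laws synchronize uncertain followers exactly with a leader under disturbances with unknown bounds, but their gains drift when the sensors are noisy. We show that no causal control law avoids this defect, and we determine what can be achieved instead. The followers are integrator chains with matched nonlinearities and disturbances, and each measures its own state with bounded noise. First, let the unknown parameters lie in a known ball. Then a class of disturbances can be rejected exactly, by a law that keeps states and inputs bounded under all bounded disturbances and noises, if and only if the class satisfies an inequality of Bernstein type. The class of all bounded signals does not. Second, without any bound on the parameters, consider laws that keep states and inputs bounded for noise up to level $\delta$. Under noise of level $\rho\le\delta$, the optimal worst-case ultimate error in the last state of a follower of order $r$ is $2\delta+\min\{r,2\}\rho$. Third, for a single integrator with an unknown noise level, an integral formula gives the sharp trade-off between accuracy and noise amplification. The lower bounds hold even for centralized laws. The matching laws in the first two results are distributed. They assume a marginally stable, detectable leader and a jointly connected network with noise-free links that are undirected among the followers.
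\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{L}{eader-following} output synchronization is a basic task of cooperative control. Each follower must bring its output to that of a leader, using only the information that a communication graph makes available. Two things make the task hard: the graph may be disconnected at every instant, and the followers may be uncertain, nonlinear and disturbed. Distributed observers deal with the first difficulty \cite{Book,Chen26}. This paper concerns the second.

The admissible disturbances have become more general over time. In \cite{LH17}, they are produced by a neutrally stable exosystem. Huang \cite{Huang24} dispensed with this exosystem. For followers of different orders, he obtained exact synchronization under all bounded piecewise continuous matched disturbances, with no knowledge of their bounds. His law contains a relay whose gain is the integral of the magnitude of a sliding variable. It assumes exact measurements, and sensor noise can make this gain grow without limit.

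The fragility of adaptive laws is an old subject. Instabilities of classical schemes were exhibited in \cite{Egardt,Rohrs}, and robustness margins of universal controllers were analyzed in \cite{GS97,French}. The usual remedies, dead zones \cite{PN82} and leakage \cite{IK84}, give up exact convergence. So do $\lambda$-tracking \cite{IR94}, the adaptive sliding modes of \cite{Plestan}, deadzone-adapted disturbance suppression \cite{DADS}, and $\delta$-level synchronization \cite{Stoorvogel}. Laws based on a filtered equivalent control \cite{UP13,OCH18} remain exact, but they restrict how fast the disturbance may vary.

These results concern particular families of laws. They leave open whether some other law is both exact and tolerant of noise and, if not, how much has to be given up. We answer these questions for the followers of \cite{Huang24} and for arbitrary causal laws.

First, for parameters in a known ball, Theorem~\ref{th1} gives a necessary and sufficient condition on a class of disturbances for exact rejection to be compatible with boundedness under noise. The amplitude of a disturbance must be bounded by a function of its amplitude after low-pass filtering. Sums of sinusoids of known bandwidth satisfy the condition, whatever their number and amplitudes. The class of \cite{Huang24} does not, nor do sinusoids of unrestricted frequency or the smooth signals of a given period. Every law that is exact on one of these three classes produces an unbounded input under some noise and disturbance that are arbitrarily small and tend to zero.

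Second, Theorem~\ref{th2} gives the best accuracy against all bounded disturbances. A law that tolerates noise of level $\delta$ has a worst-case error of at least $2\delta$ in the last state of each follower, even when no noise is present. A distributed dead-zone law, which needs no bound on the parameters, comes arbitrarily close to the optimum at all noise levels up to $\delta$ at once. For first-order followers that also have relative sensors, and can relay readings without delay, $\delta$ is replaced by a shortest-path distance in the worst recurring graph.

Third, for a single integrator, Theorem~\ref{th3} treats the case where the noise level is unknown too. It expresses the best accuracy as an integral of the gain from noise to input.

Some ideas in the proofs come from earlier work. Lower bounds based on indistinguishable signals are known for differentiators \cite{Levant98,SH23} and for sampled controllers \cite{Zapf}, for signal classes with known bounds. To pass from boundedness of each trajectory to a uniform bound, we adapt the locking-sequence argument of inductive inference \cite{Blum}. The law in Theorem~\ref{th1} sets a relay gain from a filtered estimate of the disturbance, as in \cite{UP13,OCH18}, and the law in Theorem~\ref{th2} refines the dead zone of \cite{PN82,IR94}. To our knowledge, the characterization and the optimal values are new.

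Section~\ref{sec:pf} states the problems. Sections~\ref{sec:exact}, \ref{sec:best} and \ref{sec:unknown} prove the three theorems, and Section~\ref{sec:con} concludes.

{\bf Notation.} For a vector, $|x|$ is the maximum norm and $\|x\|$ is the Euclidean norm. Signals are measurable, and bounds on them are understood almost everywhere. We write
\[
\|g\|_\infty=\esssup_{t\ge0}|g(t)|,\qquad \|g\|_a=\lim_{T\to\infty}\esssup_{t\ge T}|g(t)| .
\]
Also, $[a]_+=\max\{a,0\}$ and $\partial=d/dt$. The set $\Sgn(a)$ is $\{a/|a|\}$ if $a\neq0$ and $[-1,1]$ if $a=0$. For a stable proper filter $H$, $\|H\|$ is its induced $L^\infty$ gain, so that $\|Hg\|_a\le\|H\|\,\|g\|_a$ for any initial state of the filter.

\section{Problem Formulation}\label{sec:pf}

As in \cite{Huang24}, the followers and the leader are
\begin{gather}
y_i^{(r_i)}+f_i^T(x_i,t)\theta_i=u_i+d_i,\qquad i=1,\dots,N, \label{plant}\\
\dot v_0=Sv_0,\qquad y_0=Fv_0. \label{leader}
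\end{gather}
Here $y_i,u_i,d_i,y_0$ are scalars, $r_i\ge1$, and $x_i=\col(y_i,\dots,y_i^{(r_i-1)})$. The functions $f_i$ are continuous, and locally Lipschitz in $x_i$ uniformly in $t$. The constant vectors $\theta_i$ are unknown and satisfy $\|\theta_i\|\le\bar\theta$ for a given $\bar\theta\in[0,\infty]$; the value $\infty$ means that no bound is known. We put $e_i=y_i-y_0$. The new element is that follower $i$ does not measure $x_i$, but
\begin{equation}\label{sensor}
z_i=x_i+n_i,
\end{equation}
where $n_i$ is a noise. The stacked vectors are denoted by $x,z,u,d,n,\theta$.

The network is a graph $\bar{\mathcal G}_{\sigma(t)}$ on the nodes $0,1,\dots,N$, node $0$ being the leader. The signal $\sigma$ takes finitely many values and has a dwell time $\tau_0>0$. Follower $i$ receives messages, free of noise, from its neighbor set $\bar{\mathcal N}_i(t)$. We keep the hypotheses of \cite{Huang24}.

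\begin{Assumption}\label{a1}
All solutions of \eqref{leader} are bounded on $[0,\infty)$.
\end{Assumption}

\begin{Assumption}\label{a2}
The leader is detectable from $y_0$.
\end{Assumption}

\begin{Assumption}\label{a3}
The time axis can be cut at switching instants into intervals of bounded length such that, over each of them, the union of the graphs has a path from node $0$ to every follower.
\end{Assumption}

\begin{Assumption}\label{a4}
Every edge between two followers is bidirectional.
\end{Assumption}

\begin{Assumption}\label{a5}
$\|f_i(x_i,t)\|\le\phi_i(|x_i|)$, where $\phi_i\ge1$ is known, nondecreasing and locally Lipschitz.
\end{Assumption}

Our lower bounds use only Assumption~\ref{a1}. Our designs use the output-based adaptive distributed observer
\begin{equation}\label{obs}
\begin{gathered}
\dot v_i=S_iv_i+L_i\sum_{j\in\bar{\mathcal N}_i(t)}F(v_j-v_i),\\
\dot S_i=\mu_1\sum_{j\in\bar{\mathcal N}_i(t)}(S_j-S_i),\qquad
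\dot L_i=\mu_2\sum_{j\in\bar{\mathcal N}_i(t)}(L_j-L_i),
\end{gathered}
\end{equation}
with $S_0=S$ and $\mu_1,\mu_2>0$. The next result is \cite[Lemma~1 and Corollary~1]{Huang24}, which rest on \cite[Theorem~4.7]{Book}.

\begin{Lemma}\label{lem:obs}
Under Assumptions~\ref{a1}--\ref{a4}, there is a constant gain $L_0$ such that every solution of \eqref{leader} and \eqref{obs} exists on $[0,\infty)$ and satisfies $FS_i^kv_i-y_0^{(k)}\to0$ exponentially, for all $i$ and all $k\ge0$.
\end{Lemma}

Since we want to rule out all designs, we use a very wide notion of control law.

\begin{Definition}\label{def:law}
A \emph{control law} assigns to each leader trajectory and switching signal a set $\mathcal C$ of triples $(z,\zeta,u)$ of functions, defined on an interval $[0,T]$ or on $[0,\infty)$. The internal state $\zeta$ takes values in an arbitrary set, and $u$ is locally integrable. Restrictions of a member to intervals $[0,T]$ are members, and a triple on $[0,\infty)$ is a member if all these restrictions are.

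A \emph{run} for $(\theta,d,n)$, with $d$ and $n$ locally bounded, is a triple $(x,\zeta,u)$ that satisfies \eqref{plant} and $(x+n,\zeta,u)\in\mathcal C$. It is \emph{complete} if it is defined on $[0,\infty)$. The law is \emph{well posed} for $(\theta,d,n)$ if a complete run starts from every $x(0)$, and every run extends to a complete one.
\end{Definition}

This covers differential equations, Filippov inclusions, switching logics and laws with infinite memory. The law may be centralized and may know the leader exactly. Causality is expressed by the extension property: a run on $[0,T]$ can be continued whichever admissible signals are applied after $T$. The following properties are required for every leader trajectory and every admissible $\theta$.

\begin{Definition}\label{def:tol}
A law \emph{tolerates the level} $\delta$ if, whenever $d$ is bounded and $\|n\|_\infty\le\delta$, it is well posed and $x$ and $u$ are bounded in each complete run.
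\end{Definition}

\begin{Definition}\label{def:exact}
Let $\mathcal D$ be a set of bounded scalar signals that contains $0$. A law is \emph{exact on} $\mathcal D$ if the following holds whenever $n=0$ and each $d_i$ is formed by switching finitely many times among members of $\mathcal D$: the law is well posed, and $e_i^{(k)}\to0$ for all $i$ and $0\le k<r_i$ in each complete run.
\end{Definition}

\begin{Remark}
Definition~\ref{def:tol} asks for no uniformity of the bounds. The finitely many switchings in Definition~\ref{def:exact} are no extra demand on a law that works from every initial time and state. Any solution of the problem posed in \cite{Huang24} is exact on the bounded piecewise continuous signals.
\end{Remark}

\begin{Problem}\label{p1}
Find all classes $\mathcal D$ for which some law is exact on $\mathcal D$ and tolerates every level.
\end{Problem}

\begin{Problem}\label{p2}
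Let $0\le\rho\le\delta$. Among the laws that tolerate the level $\delta$, find the infimum of
\[
\mathcal E_i(\rho)=\sup\|e_i^{(r_i-1)}\|_a ,
\]
where the supremum is over all complete runs with admissible $\theta$, bounded $d$ and $\|n\|_\infty\le\rho$.
\end{Problem}

Theorem~\ref{th2} explains the choice of the last state in Problem~\ref{p2}: without noise, the errors in the other states can be made arbitrarily small.

\section{Exact Disturbance Rejection}\label{sec:exact}

For a locally bounded scalar signal $d$, define its low-pass part, its moving averages and its effective amplitude by
\begin{equation}\label{amp}
\bar d(t)=\int_0^te^{-(t-\tau)}d(\tau)\,d\tau,\qquad
A_hd(t)=\frac1h\int_t^{t+h}d(\tau)\,d\tau,\qquad
\|d\|_*=\sup_{h>0}\|A_hd\|_a .
\end{equation}
We have $\|d\|_*\le\|d\|_a$, with equality if $d$ is uniformly continuous. Neither $\|d\|_*$ nor $\|\bar d\|_a$ changes when $d$ is altered on a bounded interval.

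\begin{Definition}
$\mathcal D$ is a \emph{Bernstein class} if there is a continuous nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ such that
\begin{equation}\label{bern}
\|d\|_*\le\Phi(\|\bar d\|_a)\qquad\text{for all } d\in\mathcal D .
\end{equation}
\end{Definition}

We first describe the part that our two distributed laws share. It is the same for each follower, so we drop the index $i$ except on $S_i$ and $v_i$. Generate a reference $\eta$ by the filter of order $r$
\begin{equation}\label{ref}
\sum_{k=0}^r\binom rk\big(\eta^{(k)}-FS_i^kv_i\big)=0 .
\end{equation}
By Lemma~\ref{lem:obs}, $(\partial+1)^r(\eta-y_0)\to0$. Hence, for $0\le k\le r$, $\eta^{(k)}$ is bounded and $\eta^{(k)}-y_0^{(k)}\to0$. Choose $\lambda\in(0,1/2)$ and put
\[
p(\partial)=\prod_{j=1}^{r-1}(\partial+\lambda^j)=\sum_{j=0}^{r-1}p_j\partial^j,\qquad c=p(1)\ge1 .
\]
Write $z=\col(z^0,\dots,z^{r-1})$. The sliding variable, its measured value and a damping gain are
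\[
s=p(\partial)(y-\eta),\qquad \hat s=\sum_{j=0}^{r-1}p_j(z^j-\eta^{(j)}),\qquad \alpha=\phi(2|z|+1).
\]
The input is
\begin{equation}\label{base}
u=\eta^{(r)}-\sum_{j=0}^{r-2}p_j(z^{j+1}-\eta^{(j+1)})-\alpha\hat s+u_a ,
\end{equation}
where $u_a$ is an adaptive term. Substitution in \eqref{plant} gives
\begin{equation}\label{sdot}
\dot s=-\alpha\hat s+u_a+d-f^T\theta-n_u,\qquad \hat s=s+n_s ,
\end{equation}
where $n_s$ and $n_u$ are linear in $n$, and $|n_s|,|n_u|\le c|n|$.

For a Bernstein class and $\bar\theta<\infty$, we take
\begin{equation}\label{law1}
\begin{aligned}
u_a&\in-\big(\bar\theta\alpha+\Phi(2|\hat D|+5c)\big)\Sgn(\hat s),\\
\dot\chi&=\hat s-\chi-\alpha\hat s+u_a,\\
\dot{\hat D}&=\big[\,|\hat s-\chi|+\bar\theta\alpha-\hat D\,\big]_+ ,
\end{aligned}
\end{equation}
with arbitrary initial states. The relay gain is driven by $\hat s-\chi$, a low-pass estimate of $d-f^T\theta$, instead of the tracking error.

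We need two lemmas. The first serves the designs, and the second serves the lower bounds.

\begin{Lemma}\label{lem:bdd}
Under Assumptions~\ref{a1}--\ref{a5}, let $u$ be given by \eqref{base} with $u_a\hat s\le0$. If $d$ and $n$ are bounded, then $s$ and $x$ are bounded on their interval of existence, whatever $\theta$ is.
\end{Lemma}

\begin{Proof}
Let $\rho=\|n\|_\infty$. Since $|x|\le\max\{2|z|,2\rho\}$ and $\phi\ge1$, we have $\phi(|x|)\le\phi(2\rho)\alpha$. So $|d-f^T\theta-n_u|\le K\alpha$ for a constant $K$. If $|s|>K+c\rho$, then $\hat s$ has the sign of $s$ and $|\hat s|>K$, and \eqref{sdot} shows that $|s|$ decreases. Thus $s$ is bounded. As $p$ is Hurwitz and $\eta,\dots,\eta^{(r-1)}$ are bounded, so is $x$.
\end{Proof}

\begin{Lemma}\label{lem:swap}
Take a run with $\theta=0$, a follower $i$, and a function $\nu$ such that $J\nu=\col(\nu,\dots,\nu^{(r_i-1)})$ is locally Lipschitz. Replacing $(x_i,d_i,n_i)$ by
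\[
\big(x_i-J\nu,\ \ d_i-\nu^{(r_i)},\ \ n_i+J\nu\big)
\]
gives another run with the same $\zeta$ and $u$.
\end{Lemma}

\begin{Proof}
Equation \eqref{plant} still holds, and $z$ is unchanged.
\end{Proof}

The following theorem solves Problem~\ref{p1} for bounded parameters.

\begin{Theorem}\label{th1}
Let Assumptions~\ref{a1}--\ref{a5} hold and let $\bar\theta<\infty$.
\begin{enumerate}
\item A law that is exact on $\mathcal D$ and tolerates every level exists if and only if $\mathcal D$ is a Bernstein class.
\item For a Bernstein class, the distributed law \eqref{obs}, \eqref{ref}, \eqref{base}, \eqref{law1} is such a law. For bounded $d$ and $n$, all its states are bounded. If, in addition, $d_i$ eventually coincides with a member of $\mathcal D$ and $\|n_i\|_a<1$, then
\begin{equation}\label{lingain}
\|e_i^{(k)}\|_a\le C\|n_i\|_a,\qquad 0\le k<r_i ,
\end{equation}
where $C$ depends only on $\lambda$ and $r_i$.
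\item Suppose that $\mathcal D$ is closed under multiplication by positive constants and is not a Bernstein class. Then, for each $\varepsilon>0$, every law that is exact on $\mathcal D$ has a complete run with unbounded input in which $d$ and $n$ are continuous, bounded by $\varepsilon$, and tend to zero.
\end{enumerate}
\end{Theorem}

\begin{Proof}
\emph{Part 2), and sufficiency in part 1).} Let $d$ and $n$ be bounded. The closed loop is a locally bounded differential inclusion with nonempty compact convex values, measurable in $t$ and upper semicontinuous in the state. Its solutions exist and can be continued as long as they are bounded \cite[Section~5]{Deimling}. By Lemma~\ref{lem:bdd}, $s$, $x$ and $\alpha$ are bounded. By \eqref{sdot} and \eqref{law1}, $\psi=s-\chi$ satisfies
\begin{equation}\label{psi}
\dot\psi=-\psi+d-f^T\theta-n_u-n_s .
\end{equation}
The term $u_a$ does not appear here, so $\psi$ and $\chi$ are bounded. The nondecreasing function $\hat D$ stops growing once it reaches the supremum of $|\hat s-\chi|+\bar\theta\alpha$. Hence all solutions are complete and bounded, $u$ is bounded, and $\hat D$ has a finite limit $\hat D_\infty$. So every level is tolerated.

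Now let $d$ eventually coincide with a member of $\mathcal D$, and let $\|n\|_a<\rho<1$. For large $t$ we have $|n|\le\rho$, hence $\phi(|x|)\le\alpha$ and
\[
\big[\,|\psi|+\bar\theta\phi(|x|)-c-\hat D\,\big]_+\le\dot{\hat D}.
\]
The left side is Lipschitz in $t$ and integrable, so it tends to zero by Barbalat's lemma. Therefore both $\|\psi\|_a$ and $\|f^T\theta\|_a$ are at most $\hat D_\infty+c$. From \eqref{psi},
\[
\|\bar d\|_a\le\|\psi\|_a+\|f^T\theta\|_a+2c\le2\hat D_\infty+4c .
\]
By \eqref{bern}, the relay gain in \eqref{law1} is thus at least $|f^T\theta|+\|d\|_*$ for large $t$.

Fix $h>0$ and put $D=\|d\|_\infty$. The function $\pi_h(t)=-\int_0^h(1-\tau/h)\,d(t+\tau)\,d\tau$ satisfies $\dot\pi_h=d-A_hd$ and $|\pi_h|\le hD$. For $\xi=s-\pi_h$ we get
\[
\dot\xi=-\alpha\hat s+u_a+A_hd-f^T\theta-n_u .
\]
For large $t$, $|A_hd|\le\|d\|_*+h$. If also $|\xi|>hD+c\rho$, then $\hat s$ has the sign of $\xi$, and
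\[
\partial|\xi|\le-|\hat s|+h+c\rho\le-|\xi|+h(D+1)+2c\rho .
\]
So $\|s\|_a\le h(2D+1)+2c\rho$. Letting $h\to0$ and $\rho\to\|n\|_a$ gives $\|s\|_a\le2c\|n\|_a$. The filters $\partial^k/p(\partial)$, $k<r$, are stable and proper, so \eqref{lingain} follows. For $n=0$ it gives exactness.

\emph{Part 3), and necessity in part 1).} Suppose that $\mathcal D$ is not a Bernstein class and that a law is exact on $\mathcal D$. There is $R>0$ such that $\|w\|_*$ is unbounded on $\{w\in\mathcal D:\|\bar w\|_a<R\}$, since otherwise these suprema would provide a function $\Phi$. Fix a leader trajectory and one follower. Take $\theta=0$, and give the other followers no disturbance and no noise. Choose $w_0=0$ and $w_k\in\mathcal D$, $k\ge1$, with
\begin{equation}\label{wk}
\|\bar w_k\|_a<\varepsilon_k,\qquad \|w_k\|_*>k+\|y_0^{(r)}\|_\infty .
\end{equation}
In general we can take $\varepsilon_k=R$ for all $k\ge0$. In the case of part 3), scaling allows any positive sequence $(\varepsilon_k)$.

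Consider a complete noise-free run whose disturbance equals $w_k$, $k\ge1$, after finitely many switchings. By exactness, for each $h>0$,
\[
A_h\big(u+w_k-y_0^{(r)}\big)(t)=\frac{e^{(r-1)}(t+h)-e^{(r-1)}(t)}{h}\to0 ,
\]
where the equality holds for large $t$. With \eqref{wk}, this gives
\begin{equation}\label{ubig}
\|u\|_a>k .
\end{equation}

We now build times $T_0=0<T_1<\cdots$ and a noise-free run whose disturbance $w$ equals $w_k$ on $[T_k,T_{k+1})$. Start with a complete run for $w=0$. Suppose that we have a complete run with $w=w_{k-1}$ on $[T_{k-1},\infty)$. By \eqref{wk} and \eqref{ubig}, there is $T_k\ge T_{k-1}+1$ such that
\[
\esssup_{[0,T_k]}|u|\ge k-1,\qquad |\bar w(T_k)|\le\varepsilon_{k-1},\qquad |\bar w_k|\le\varepsilon_k\ \text{ on } [T_k,\infty).
\]
Keep the run on $[0,T_k]$, switch to $w_k$, and extend. The pieces that are kept form a complete run with unbounded $u$. On $[T_k,T_{k+1}]$, $k\ge1$,
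\begin{equation}\label{wbar}
|\bar w(t)|=\big|\bar w_k(t)+e^{-(t-T_k)}\big(\bar w(T_k)-\bar w_k(T_k)\big)\big|\le2\varepsilon_k+\varepsilon_{k-1}.
\end{equation}

The signal $w$ itself may be unbounded, but it can be exchanged for noise. Solve $(\partial+1)^r\nu=w$ with $J\nu(0)=0$. Then $(\partial+1)^{r-1}\nu=\bar w$, so $J\nu$ is the output of a stable proper filter driven by $\bar w$. By Lemma~\ref{lem:swap}, the same unbounded $u$ occurs in a run with
\[
n=J\nu,\qquad d=w-\nu^{(r)}=\sum_{j=0}^{r-1}\binom rj\nu^{(j)} .
\]
By \eqref{wbar}, these continuous signals are bounded by a constant, depending only on $r$, times $\sup_k\varepsilon_k$. They tend to zero if $\varepsilon_k\to0$. Both claims follow.
\end{Proof}

Thus, when nothing is known about amplitudes, there is no middle case. Either some exact law tolerates all bounded noise, or no exact law tolerates any positive level.

\begin{Corollary}\label{cor1}
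\begin{enumerate}
\item For given $\Omega>0$ and $K\ge0$, the bounded Lipschitz signals with $\|\dot d\|_a\le\Omega\|d\|_a+K$ form a Bernstein class. So do the bounded piecewise constant signals with a given dwell time.
\item The finite sums of sinusoids with frequencies in a given set form a Bernstein class if and only if that set is bounded.
\item Under Assumption~\ref{a1}, the conclusion of part 3) of Theorem~\ref{th1} holds for every law that is exact on the smooth signals of a given period. In particular, it holds for every law that is exact on all bounded piecewise continuous signals.
\end{enumerate}
\end{Corollary}

\begin{Proof}
Since $d=\bar d+\partial\bar d$, we have $\|A_hd\|_a\le(1+2/h)\|\bar d\|_a$. For the first class, use $\|d-A_hd\|_a\le h\|\dot d\|_a/2$ with $h=1/\Omega$. This gives
\[
\|d\|_a\le2(1+2\Omega)\|\bar d\|_a+K/\Omega .
\]
For the second class, $\|d\|_a=\|A_hd\|_a$ when $h$ is the dwell time.

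A finite sum of sinusoids is almost periodic, so $\|d\|_a=\|d\|_\infty$. If its frequencies are at most $\Omega$, Bernstein's inequality \cite[Chapter~11]{Boas} gives $\|\dot d\|_\infty\le\Omega\|d\|_\infty$, and part 1) applies. Conversely, $d=\sqrt{1+\omega^2}\sin\omega t$ has $\|\bar d\|_a=1$ and $\|d\|_*=\sqrt{1+\omega^2}$. This proves part 2). The classes in part 3) contain such sinusoids with $\omega\to\infty$, and the proof of part 3) of Theorem~\ref{th1} used only $\theta=0$ and Assumption~\ref{a1}.
\end{Proof}

\begin{Remark}
For linear repetitive control, an obstruction to rejecting all periodic signals in a strictly proper plant is classical \cite{Hara}. Corollary~\ref{cor1} shows that nonlinear or adaptive laws cannot achieve it either, if they must tolerate noise. The noise in our proof is a worst-case signal whose derivative is unbounded. We make no claim about random or rate-limited noise.
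\end{Remark}

\begin{Remark}
The condition $\bar\theta<\infty$ cannot be dropped from the sufficiency part. Let $f_i\equiv1$ and $\mathcal D=\{a+w:\ a\ge0,\ \|w\|_\infty\le a/2\}$, where $a$ is constant. Then \eqref{bern} holds with $\Phi(R)=3R$. But $\theta_i=a$ turns \eqref{plant} into $y_i^{(r_i)}=u_i+w$. So a law that is exact on $\mathcal D$ for $\bar\theta=\infty$ is exact on all bounded signals for $\theta=0$, and tolerates no positive level.
\end{Remark}

\section{Best Accuracy under Arbitrary Bounded Disturbances}\label{sec:best}

We now admit all bounded disturbances and ask how close to exactness a law can come if it tolerates the level $\delta$. Replace \eqref{law1} by
\begin{equation}\label{law2}
\begin{aligned}
u_a&=-[\kappa]_+\hat s,\qquad \dot q=-q+\hat s,\\
\dot\kappa&=\big[\,|\hat s|-2c\delta-b\,\big]_++\big[\,|q|-b\,\big]_+ ,
\end{aligned}
\end{equation}
where $b>0$ is small and the initial states are arbitrary. This law is continuous and does not use $\bar\theta$. It has a wide dead zone for $\hat s$ and a narrow one for the low-pass part of $\hat s$.

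For the lower bound, we must shape the last component of a noise $J\nu$ while keeping the others small. Let $B=\col(0,\dots,0,1)\in\mathbb R^r$.

\begin{Lemma}\label{lem:shape}
Let $0\le\beta<\rho$. There is $h\in(0,1/3]$ with the following property. Let $g$ be Lipschitz, vanish outside an interval $[t_0,t_0+3h]$, and satisfy $|\beta+g|\le\rho$. Then there is $\nu$, vanishing outside $[t_0,t_0+2]$ and with $J\nu$ Lipschitz, such that
\[
\nu^{(r-1)}=g\ \text{ on } [t_0,t_0+3h],\qquad |\beta B+J\nu|\le\rho,\qquad |\nu^{(r)}-\dot g|\le1 .
\]
\end{Lemma}

\begin{Proof}
On $[t_0,t_0+3h]$, integrate $g$ a total of $r-1$ times from zero initial values. Since $|g|\le2\rho$, the derivatives of $\nu$ of order less than $r-1$ are at most $6\rho h$ there. Also, $g(t_0+3h)=0$. On the next interval of length one, let $\nu$ be the polynomial of degree at most $2r-1$ that takes $J\nu$ from $J\nu(t_0+3h)$ to $0$. Its derivatives of order up to $r$ are $O(h)$, uniformly in $g$. As $\beta<\rho$, all the requirements hold for small $h$.
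\end{Proof}

\begin{Theorem}\label{th2}
Let Assumptions~\ref{a1}--\ref{a5} hold, and let $\bar\theta\in[0,\infty]$ and $\delta>0$.
\begin{enumerate}
\item Every law that tolerates the level $\delta$ satisfies
\begin{equation}\label{opt}
\mathcal E_i(\rho)\ge2\delta+\min\{r_i,2\}\,\rho,\qquad 0\le\rho\le\delta,\quad i=1,\dots,N .
\end{equation}
\item For every $\varepsilon>0$, there are $\lambda$ and $b$ such that the distributed law \eqref{obs}, \eqref{ref}, \eqref{base}, \eqref{law2} tolerates the level $\delta$, with bounded internal states, and satisfies
\[
\mathcal E_i(\rho)\le2\delta+\min\{r_i,2\}\,\rho+\varepsilon,\qquad 0\le\rho\le\delta,\quad i=1,\dots,N .
\]
If $n=0$, it also gives $\|e_i^{(k)}\|_a\le\varepsilon$ for $0\le k\le r_i-2$.
\end{enumerate}
\end{Theorem}

\begin{Proof}
\emph{Part 1).} Fix a leader trajectory and one follower. Take $\theta=0$, and give the other followers no disturbance and no noise. Let $\beta=0$ if $r=1$ or $\rho=0$, and otherwise take any $\beta\in(0,\rho)$. Let $h$ be given by Lemma~\ref{lem:shape} for the pair $(\beta,\delta)$.

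A \emph{pulse} equals $2\delta/\tau$ or $-2\delta/\tau$ on an interval $[t_k,t_k+\tau]$, where $0<\tau\le h$, and is zero elsewhere. A \emph{history} is a run on an interval $[0,T]$, $T\ge1$, with the constant noise $\beta B$, whose disturbance $w$ is a finite sum of pulses. Their starting times must lie in $[1,T-3]$ and be at least $3$ apart, and their signs and widths may differ. By tolerance, histories exist, and each can be prolonged with or without further pulses.

\emph{Step 1: there are a history and a number $U$ such that $|u|\le U$ in every history that extends it.} Otherwise, there is a nested sequence of histories whose lengths and input bounds both tend to infinity. Their union is a complete run with unbounded $u$. For each of its pulses, of sign $\pm$, let $g$ be the piecewise linear function with the values
\[
0,\quad \mp\delta-\beta,\quad \pm\delta-\beta,\quad 0
\qquad\text{at}\qquad
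t_k-h,\quad t_k,\quad t_k+\tau,\quad t_k+\tau+h,
\]
and zero outside this range. Then $|\beta+g|\le\delta$, $\dot g=w$ during the pulse, and $|\dot g|\le2\delta/h$ elsewhere. The functions provided by Lemma~\ref{lem:shape} have disjoint supports; let $\nu$ be their sum. By Lemma~\ref{lem:swap}, the same $u$ occurs in a run with
\[
|n|=|\beta B+J\nu|\le\delta,\qquad |d|=|w-\nu^{(r)}|\le1+2\delta/h .
\]
This contradicts tolerance.

\emph{Step 2: narrow pulses go unopposed.} Given $\varepsilon>0$, fix one width $\tau\le h$ with $\tau(U+\|y_0^{(r)}\|_\infty)\le\varepsilon$. Start from the history of Step 1 and repeat the following. Continue the current history, which ends at $T$, to a complete run with no further pulses.
\begin{itemize}
\item If $r=1$, put $t_k=T$ and choose the sign $\pm$ so that $\pm e(t_k)\ge0$.
\item If $r\ge2$, then $e^{(r-2)}$ is bounded in this run by tolerance. So there is $t_k\ge T$ with $e^{(r-1)}(t_k)\ge-\varepsilon$. Choose the sign $+$.
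\end{itemize}
Keep the run on $[0,t_k]$, apply the pulse of that sign and of width $\tau$, and extend to $[0,t_k+3]$. The result is a history, so $|u|\le U$. Integrating $e^{(r)}=u+w-y_0^{(r)}$ over the pulse gives
\begin{equation}\label{kick}
\pm e^{(r-1)}(t_k+\tau)\ge2\delta-2\varepsilon .
\end{equation}
We obtain a complete run with $|w|\le2\delta/\tau$ in which \eqref{kick} holds for infinitely many $k$. This proves \eqref{opt} for $\rho=0$.

\emph{Step 3: the noise hides a further error.} Let $\rho>0$, and take $h'$ from Lemma~\ref{lem:shape} for the pair $(\beta,\rho)$. For each pulse of Step 2, let $g$ be the triangular function of half-width $h'$ with peak value $\mp\rho-\beta$ at $t_k+\tau$. Lemmas~\ref{lem:shape} and \ref{lem:swap} give a complete run with bounded disturbance and $|n|\le\rho$, in which
\[
|e^{(r-1)}(t_k+\tau)|\ge2\delta-2\varepsilon+\rho+\beta .
\]
Here we used that the sign is $+$ whenever $\beta\ne0$. Let $\varepsilon\to0$ and, if $r\ge2$, let $\beta\to\rho$. This proves \eqref{opt}.

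\emph{Part 2).} Let $d$ and $n$ be bounded, with $|n|\le\rho\le\delta$ for all large $t$. By Lemma~\ref{lem:bdd}, $x$, $s$, $q$ and $\dot\kappa$ are bounded, so the solution is complete. Equation \eqref{sdot} takes the form $\dot s=-[\kappa]_+\hat s+w$ with $w$ bounded.

Suppose that $\kappa\to\infty$. Since $|n_s|\le c\delta$ eventually, we get $\|s\|_a\le c\delta$, and so $|\hat s|<2c\delta+b$ for large $t$. Moreover, for large $t$, $\xi=q+s/\kappa$ satisfies
\[
\dot\xi=-\xi+\frac{s+w}{\kappa}-\frac{s\dot\kappa}{\kappa^2}.
\]
So $\xi\to0$ and $q\to0$. Then $\dot\kappa=0$ eventually, which is a contradiction. Hence $\kappa$ and $u$ are bounded, and the level $\delta$ is tolerated.

It follows that the Lipschitz functions $[\,|s|-c\rho-2c\delta-b\,]_+$ and $[\,|q|-b\,]_+$ are integrable. By Barbalat's lemma,
\begin{equation}\label{sq}
\|s\|_a\le2c\delta+c\rho+b,\qquad \|q\|_a\le b .
\end{equation}
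If $r=1$, then $c=1$ and $s=y-\eta$, so any $b\le\varepsilon$ works.

Let $r\ge2$. Up to terms that tend to zero, $e^{(r-1)}=s-Hs$, where $H=1-\partial^{r-1}/p(\partial)$ is stable and strictly proper. With $H_j=\lambda^j/(\partial+\lambda^j)$,
\[
H=\sum_{j=1}^{r-1}H_j\prod_{l=1}^{j-1}(1-H_l),\qquad H_j(1-H_1)=\lambda^{j-1}H_1(1-H_j).
\]
Since $\|H_j\|=1$, the $j$th term has gain at most $(2\lambda)^{j-1}$. So $\|H\|\le1/(1-2\lambda)$. Now $s=(\partial+1)q-n_s$, and $H(\partial+1)$ is proper. Therefore \eqref{sq} gives
\[
\|e^{(r-1)}\|_a\le2c\delta+c\rho+\frac{c\rho}{1-2\lambda}+\big(1+\|H(\partial+1)\|\big)b .
\]
If $n=0$ and $k\le r-2$, then likewise $\|e^{(k)}\|_a\le\|\partial^k(\partial+1)/p(\partial)\|\,b$. Since $c\to1$ as $\lambda\to0$, it remains to choose first $\lambda$ and then $b$ small enough.
\end{Proof}

\begin{Remark}
If bounds on $d$ and $\theta$ are known, Theorem~\ref{th1} with a constant $\Phi$ gives zero error in the absence of noise. So the term $2\delta$ is the price of not knowing the bounds. A law that tolerates every level has $\mathcal E_i(0)=\infty$. Hence a residual state error that does not depend on the disturbance, such as the one sought in \cite{DADS}, cannot be combined with boundedness under all bounded noise.
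\end{Remark}

The network can improve the accuracy if neighbors sense each other. Let all $r_i=1$. Suppose that follower $i$ reads $y_i$ with noise of level $\delta_i>0$. Suppose also that it reads $y_i-y_j$ with noise of level $\delta_{ij}=\delta_{ji}>0$ while follower $j$ is its neighbor. Definitions~\ref{def:law} and \ref{def:tol} apply, with $z$ now the list of all current readings. For each value $l$ of $\sigma$, put
\[
\Delta_i(l)=\min\big(\delta_{i_0i_1}+\dots+\delta_{i_{m-1}i_m}+\delta_{i_m}\big),
\]
where the minimum is over all paths $i=i_0,\dots,i_m$, $m\ge0$, of followers in $\bar{\mathcal G}_l$. Let $\Delta_i$ be the largest $\Delta_i(l)$ among the values $l$ that $\sigma$ takes at arbitrarily large times.

\begin{Corollary}\label{cor2}
In this setting, under Assumptions~\ref{a1}--\ref{a5}, consider any law that tolerates the given levels. The supremum of $\|e_i\|_a$ over bounded disturbances is at least $2\Delta_i$ without noise, and at least $3\Delta_i$ with noise of the given levels. If readings can be relayed without delay along paths of the current graph, then for each $\varepsilon>0$ one law meets all these bounds within $\varepsilon$.
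\end{Corollary}

\begin{Proof}
Choose a recurring $l$ with $\Delta_i(l)=\Delta_i$. We have $\Delta_j(l)\le\delta_j$, and $|\Delta_j(l)-\Delta_{j'}(l)|\le\delta_{jj'}$ on the edges of $\bar{\mathcal G}_l$. Let $g$ satisfy $|g|\le1$ and vanish when $\sigma\ne l$. Then a shift of every $y_j$ by $\Delta_j(l)g$ can be hidden by admissible noise.

Repeat Steps 1--3 above with $\beta=0$ and $h=h'<\min\{1,\tau_0\}/3$. Each pulse now acts on all followers at once, with areas $\pm2\Delta_j(l)$. It is postponed until $\sigma=l$ on $[t_k-h,t_k+2h]$, and its sign is that of $e_i(t_k)$. The shifts in Steps 1 and 3 are $\nu_j=\Delta_j(l)g$, with $g$ built for the level $1$. Step 2 gives $2\Delta_i$, and Step 3 gives $3\Delta_i$.

Conversely, the sum of the readings along a minimizing path equals $y_i$ plus a bounded noise, which is at most $\Delta_i$ for large $t$. Let follower $i$ use this sum as $z_i$, with $\delta=\Delta_i$ in \eqref{law2}. The proof of part 2) of Theorem~\ref{th2} applies.
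\end{Proof}

Joint connectivity thus suffices to distribute the leader's signal, but the accuracy is set by the worst recurring graph and not by the union of the graphs.

\section{Unknown Noise Level}\label{sec:unknown}

If every level must be tolerated, the worst-case error has to grow with the disturbance. We determine how it grows for the single follower
\begin{equation}\label{int}
\dot y=u+d,\qquad z=y+n,\qquad y_0=0 .
\end{equation}
Let $\Gamma:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and unbounded. A law has \emph{noise gain} $\Gamma$ if it tolerates every level and $\|u\|_a\le\Gamma(\|n\|_a)$ in each complete run with $d$ and $n$ bounded and $\|d\|_a=0$. For $D>0$, put
\begin{equation}\label{formula}
E_\Gamma(D)=2\int_0^\infty\Big[1-\frac{\Gamma(\rho)}{D}\Big]_+d\rho .
\end{equation}
For $\varepsilon>0$, consider the following law, which uses the past of $z$ but no bound on $d$ or $n$:
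\begin{equation}\label{law3}
\begin{gathered}
u=-\varepsilon z+u_a,\qquad u_a\in-\Gamma(M/2)\Sgn(z),\\
M(t)=\esssup_{0\le t'\le t}\Big|z(t)-e^{-\varepsilon(t-t')}z(t')-\int_{t'}^te^{-\varepsilon(t-\tau)}u_a(\tau)\,d\tau\Big| .
\end{gathered}
\end{equation}

\begin{Theorem}\label{th3}
For the system \eqref{int}, the following statements hold for all $D>0$.
\begin{enumerate}
\item Every law with noise gain $\Gamma$ has a complete run with $n=0$, $\|d\|_\infty\le D$ and $\|y\|_a\ge E_\Gamma(D)$.
\item The law \eqref{law3} has noise gain $\rho\mapsto\Gamma(\rho)+2\varepsilon\rho$. Each of its complete runs with $n=0$ and $\|d\|_\infty\le D$ satisfies $\|y\|_a\le E_\Gamma(D)$.
\end{enumerate}
\end{Theorem}

\begin{Proof}
\emph{Part 1).} We may assume $\Gamma(0)<D$. Fix $\gamma>0$ and a partition $0=\rho_0<\dots<\rho_k$ with $\Gamma(\rho_k)=D$. In this proof, a history is a noise-free run on an interval $[0,T]$ whose disturbance $w$ satisfies $|w|\le D$. A \emph{$j$-block} appended at time $T$ is a rest ($w=0$) of length $T+1$, followed by a pulse $w=\pm D$ of width at most $2\rho_j/D$. A \emph{$j$-extension} appends finitely many $j$-blocks. A history is \emph{$j$-locked} if $|u|\le\Gamma(\rho_j)+\gamma$ on the appended part of each of its $j$-extensions.

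Every history has a $j$-extension that is $j$-locked. Otherwise, by appending $j$-blocks forever, we obtain a complete run with $\|u\|_a\ge\Gamma(\rho_j)+\gamma$. Let $\nu=0$ on the initial history. During each rest, let $\nu$ move linearly to $\mp\rho_j$, where $\pm$ is the sign of the next pulse. During the pulse, let $\dot\nu=w$. Then $|\nu|\le\rho_j$, and $w-\dot\nu\to0$ because the rests grow. Lemma~\ref{lem:swap} and the noise gain give $\|u\|_a\le\Gamma(\rho_j)$, which is a contradiction.

A $j$-extension is also a $j'$-extension for $j'\ge j$, so it preserves the property of being $j'$-locked. Locking in the order $j=k,k-1,\dots,1$, we extend any history to one that is $j$-locked for all $j$. Append a block whose pulse has width $2\rho_k/D$ and has the sign of $y$ at the start of the pulse. When this pulse is cut at width $2\rho_j/D$, the block is a $j$-block. So $|u|\le\Gamma(\rho_j)+\gamma$ up to that moment. At the end of the pulse, therefore,
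\[
|y|\ge2\sum_{j=1}^k(\rho_j-\rho_{j-1})\Big(1-\frac{\Gamma(\rho_j)+\gamma}{D}\Big).
\]
Repeat the whole procedure forever, with $\gamma$ and the mesh of the partition tending to zero. The sums tend to $E_\Gamma(D)$, which proves part 1).

\emph{Part 2).} By \eqref{int}, the expression inside the absolute value in \eqref{law3} equals
\[
\int_{t'}^te^{-\varepsilon(t-\tau)}\big(d(\tau)-\varepsilon n(\tau)\big)\,d\tau+n(t)-e^{-\varepsilon(t-t')}n(t').
\]
So $M$ is determined by $d$ and $n$ alone. The weights that multiply $n$ have total mass $2$. Hence $M$ is bounded, and $\|M\|_a\le\|d\|_a/\varepsilon+2\|n\|_a$. The closed loop is thus a scalar inclusion with a given bounded measurable gain, and solutions exist as in the proof of Theorem~\ref{th1}. When $|y|>|n|$, we have $\partial|y|\le-\varepsilon(|y|-|n|)+|d|$. So $y$ is bounded, and $\|y\|_a\le\|n\|_a+\|d\|_a/\varepsilon$. This proves tolerance and the stated noise gain.

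Now let $n=0$ and $|d|\le D$. Suppose that $y(t)>0$; the other sign is symmetric. Let $t_0$ be the last zero of $y$ before $t$, or $0$ if there is none. Define $m$ by $\dot m=-\varepsilon m+d$ and $m(t_0)=0$. Then $M\ge|m|$ on $(t_0,t]$. The function
\[
Q(m)=\int_0^{[m]_+}\min\Big\{1,\frac{\Gamma(\mu/2)}{D}\Big\}\,d\mu
\]
is convex with $Q(0)=0$. For $m>0$, it satisfies $mQ'(m)\ge Q(m)$ and $DQ'(m)\le\Gamma(m/2)$. Hence, almost everywhere on $[t_0,t]$,
\[
\partial Q(m)\le\Gamma(M/2)-\varepsilon Q(m),\qquad \dot y=-\varepsilon y-\Gamma(M/2)+d .
\]
It follows that $V=y-m+Q(m)$ satisfies $\dot V\le-\varepsilon V$, with $V(t_0)=y(t_0)$. Therefore
\[
y(t)\le m(t)-Q(m(t))+|y(0)|e^{-\varepsilon t}\le E_\Gamma(D)+|y(0)|e^{-\varepsilon t},
\]
which completes the proof.
\end{Proof}

\begin{Remark}
For $\Gamma(\rho)=K\rho$, formula \eqref{formula} gives $E_\Gamma(D)=D/K$. So the product of the asymptotic gains from $d$ to $y$ and from $n$ to $u$ is at least $1$ for every law, and \eqref{law3} comes arbitrarily close to $1$. Proportional feedback gives the product $2$. Also, $E_\Gamma(D)=0$ exactly when $\Gamma(0)\ge D$. A law that rejects all disturbances of size $D$ must therefore respond to some arbitrarily small noises with inputs of nearly that size.
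\end{Remark}

\section{Conclusion}\label{sec:con}

For integrator chains with matched uncertainty and noisy state measurements, no causal law both rejects all bounded disturbances exactly and keeps its input bounded under small noise. With bounded parameters, exact rejection together with tolerance of every noise level is possible precisely for the Bernstein classes. Against all bounded disturbances, the optimal error in the last state is $2\delta+\min\{r_i,2\}\rho$. Under the leader and network assumptions of \cite{Huang24}, distributed laws attain the first limit and approach the second. The integral trade-off for an unknown noise level was proved only for a single integrator. Its form for higher orders, and the optimal errors when the communication links are noisy as well, are not settled here.

\end{document}
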